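\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\bx{\mathbf x}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bz{\mathbf z}\def\ba{\mathbf a}
\def\bb{\boldsymbol\beta}\def\bD{\boldsymbol\Delta}\def\bnu{\boldsymbol\nu}
\def\bze{\boldsymbol\zeta}\def\bxi{\boldsymbol\xi}
\def\bo{\hat{\boldsymbol\beta}^{\mathcal O}}
\def\mL{\mathcal L}\def\mC{\mathcal C}\def\mR{\mathcal R}\def\If{\mathcal I_f}\def\RR{\mathbb R}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ent}{Ent}

\title{The Exact Signal Boundary for Bi-level Variable Selection by High-dimensional M-estimation}
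\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bi-level variable selection seeks both the important groups of covariates and the important variables inside them. Existing theory gives the required signal strengths only up to constants, and for heavy-tailed data it loses further polynomial factors. We study an iterated two-stage M-estimator for $J$ groups of size $d$, of which at most $s$ are important and contain $K$ important variables in total. It has the bi-level oracle property once $n\gtrsim s\log J+K\log(sd)$, the individual signals are of order $\sqrt{\log(sd)/n}$ and the group signals are of order $\sqrt{\log J/n}$. The loss may be non-convex and the errors need no moments. For standard Gaussian covariates and any error density with finite Fisher information, we determine the exact boundary of consistent selection in the plane of the two signal strengths. The estimator attains it without knowing the density, and below it the minimax probability of correct selection tends to zero. The two signal strengths trade off along a staircase.
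\end{abstract}

\noindent\textbf{Keywords:} Bi-level variable selection, Fisher information, Heavy tails, M-estimation, Phase transition.

\section{Introduction}

When covariates come in groups, a regression model can be sparse in two ways at once: few groups matter, and few variables matter within each of them. The sparse group Lasso \citep{simon} is the best known method for this situation. \citet{cai} found the minimax estimation rate, and \citet{zhang} attained it by iterative hard thresholding. For exact selection, the strongest result we know is that of \citet{liu}. Under sub-Gaussian errors, they proved an oracle property under one individual and one group signal condition, with a lower bound of matching order for each condition taken separately. Exact constants are known for selection at a single level \citep{butucea}.

Much less is known when the data are heavy-tailed. \citet{luo}, building on \citet{loh}, combined a group-penalized M-estimator with hard thresholding and proved its bi-level selection consistency. Their theorem needs $k^2\log k=O(\log p)$, where $p$ is the dimension and $k$ counts all variables in the important groups. \citet{lv} studied a two-stage smoothed quantile procedure, whose squared group signals must dominate $k\log p/n$. Both methods pay for every variable in an important group, including those with zero coefficients.

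In this paper, we improve the selection theorem of \citet[Theorems 2 and 3]{luo} to an exact characterization. We keep their weighted loss and the order of their two stages. We replace the group penalty by a scan over the subsets of each group, and we iterate the two stages. Table~\ref{tb:compare} compares the orders of the resulting conditions. The assumptions on the data differ between the rows; see Remark~\ref{rm:compare}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & $n\gtrsim$ & $n(\text{individual signal})^2\gtrsim$ & $n(\text{group signal})^2\gtrsim$\\ \hline
\citet{luo} & $k\log p$ & $(\log p)/k$ & $d\log p$\\
\citet{liu} & $s\log\frac{eJ}{s}+K\log\frac{ek}{K}$ & $\log k+\frac sK\log J$ & $\log J+\frac Ks\log k$\\
Theorem~\ref{Tm:1} & $s\log J+K\log k$ & $\log k$ & $\log J$\\ \hline
\end{tabular}
\caption{Conditions for $J$ groups of size $d$, with $s$ important groups, $K$ important variables and $k=sd$. The first row also needs $k^2\log k=O(\log p)$, so its middle entry is at least of order $k\log k$. The second row needs sub-Gaussian errors.}
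\label{tb:compare}
\end{table}

On the theoretical side, Theorem~\ref{Tm:1} is a non-asymptotic oracle property for correlated, possibly heavy-tailed covariates, with explicit constants in the signal conditions. Theorems~\ref{Tm:2} and~\ref{Tm:3} show that for uncorrelated Gaussian covariates these constants are exact, for every error density with finite Fisher information. To our knowledge, this boundary is new even for Gaussian errors.

On the computational side, the estimator requires one convex program and $O(\log n)$ gradient steps. The idea of iterating a two-level threshold and proving convergence to the oracle estimator comes from \citet{zhang} and \citet{liu}. Penalties that depend on the number of variables selected within a group were used for estimation by \citet{abramovich}.

Section 2 defines the estimator and Section 3 states its properties. Section 4 treats computation and tuning, and Section 5 concludes. The Appendix contains the proofs.

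\section{The Iterated Two-stage M-estimator Framework}

We observe i.i.d.\ pairs from the model
\[
y_i=\bx_i^T\bb^*+\epsilon_i,\qquad i=1,\dots,n,
\]
where $\epsilon_i$ is independent of $\bx_i\in\RR^p$. The indexes are partitioned into groups $I_1,\dots,I_J$ of size at most $d$, and $\bb_j$ is the part of $\bb$ in group $j$.

\paragraph{Notation}
Let $I_0=\supp\bb^*$, $S=\{j:\bb_j^*\ne\mathbf 0\}$, $I_S=\bigcup_{j\in S}I_j$ and $t_j=|I_0\cap I_j|$. Let $s$ and $K$ be positive integers with $|S|\le s\le J$ and $|I_0|\le K\le sd$. Put
\[
k=sd,\qquad D=s\log J+K\log k,\qquad N_t=J\binom dt .
\]
For an index set $T$, the vector $\bz_T$ agrees with $\bz$ on $T$ and is zero elsewhere. For a matrix, $\mathbf M_T$ consists of the columns in $T$, $\mathbf M_{TT}$ is the principal submatrix, and $\|\mathbf M\|$ is the operator norm. For a vector, $\|\cdot\|$ is the $\ell_2$ norm.

\paragraph{The Proposed Estimator}
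As in \citet{loh} and \citet{luo}, take a loss $l$ and weights $w>0$ and $0<v\le1$, and set
\[
\mL_n(\bb)=\frac1n\sum_{i=1}^n\frac{w(\bx_i)}{v(\bx_i)}\,l\big((y_i-\bx_i^T\bb)v(\bx_i)\big).
\]
Given $\tau>0$, define for $1\le t\le d$
\[
\Lambda_t=\max\{\log N_t,\ t\log k\},\qquad
\lambda_t=\tau\sqrt{2\Lambda_t/n},\qquad \theta=\tau\sqrt{2\log k/n}.
\]
The vector $\Theta(\bz)$ is obtained from $\bz\in\RR^p$ in two stages.
\begin{itemize}
\item \emph{Group Scanning (GS) Stage.} Retain group $j$ if $\|\bz_U\|>\lambda_{|U|}$ for some nonempty $U\subseteq I_j$. Set all other groups to zero.
\item \emph{Hard-thresholding (HT) Stage.} In the retained groups, set to zero every entry with $|z_m|\le\theta$.
\end{itemize}
The initial value is a sparse group Lasso with the loss $l_0(t)=\sqrt{1+t^2}$:
\begin{equation}\label{eq:init}
\tilde\bb\in\argmin_{\bb}\Big\{\frac1n\sum_{i=1}^n l_0\big((y_i-\bx_i^T\bb)v(\bx_i)\big)+\tilde\lambda\mR(\bb)\Big\},
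\end{equation}
where $\mR(\bb)=\sqrt{\log(3d)}\,\|\bb\|_1+\sqrt{\log J}\sum_j\|\bb_j\|$. We then iterate
\begin{equation}\label{eq:iter}
\bb^0=\Theta(\tilde\bb),\qquad \bb^{q+1}=\Theta\big(\bb^q-\nabla\mL_n(\bb^q)\big).
\end{equation}
The step size is absorbed into the scale of $l$.

\section{Statistical Properties}

We first give the oracle property under general conditions and then turn to its optimality. Write $\psi=l'$, $\bu=w(\bx)\bx$, $\bv=v(\bx)\bx$ and $e=v(\bx)\epsilon$.

\begin{assumption}[Loss Function]\label{as:loss}
$|\psi|\le k_1$, $|\psi'|\le k_1$, and $\psi'$ is $k_1$-Lipschitz.
\end{assumption}

This covers the Cauchy loss, Tukey's biweight loss and $l_0$.

\begin{assumption}[Errors and Covariates]\label{as:x}\leavevmode
\begin{itemize}
\item[(i)] $E\exp\{(\bnu^T\bu)^2/k_0^2\}\le2$ and $E\exp\{(\bnu^T\bv)^2/k_0^2\}\le2$ for all unit vectors $\bnu$.
\item[(ii)] $P(|\epsilon|\le k_2)\ge1/2$.
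\item[(iii)] Either (a) $\bx$ and $-\bx$ have the same law and $w,v$ are even, or (b) $\epsilon$ and $-\epsilon$ have the same law and $\psi$ is odd.
\end{itemize}
\end{assumption}

Only the weighted covariates need light tails. The symmetry of $\bx$ in (a) can always be arranged by taking differences of disjoint pairs of observations.

\begin{assumption}[Curvature and Noise Level]\label{as:H}
For some $\delta\in[0,1)$ and $\sigma>0$,
\[
\big\|\mathbf I-E[\psi'(e)\bu\bv^T]\big\|\le\delta,\qquad \big\|E[\psi(e)^2\bu\bu^T]\big\|\le\sigma^2 .
\]
\end{assumption}

After $l$ is rescaled, the first inequality holds whenever the population Hessian is positive definite with bounded condition number. For example, take sub-Gaussian covariates whose covariance has eigenvalues bounded away from zero. Differencing and a multiple of $l_0$ then give all three assumptions for any fixed error law.

Throughout, $\tilde\lambda=C_0k_0/\sqrt n$ for a sufficiently large absolute constant $C_0$. The bi-level local oracle estimator is
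\[
\bo=\argmin\{\mL_n(\bb):\ \supp\bb\subseteq I_0,\ \|\bb-\bb^*\|\le r\}.
\]

\begin{theorem}\label{Tm:1}
Let Assumptions \ref{as:loss}--\ref{as:H} hold. Fix $\eta>0$ and put
\[
\tau=\frac{(1+\eta)\sigma}{(1-\delta)^2},\qquad \tau_*=\frac{(1+\eta)^2\sigma}{(1-\delta)^3}.
\]
There are $C,c,r>0$, depending only on $(k_0,k_1,k_2,\sigma,\delta,\eta)$, with the following property. If $n\ge CD$ and
\begin{align}
\sqrt n\,|\beta_m^*|&\ge\tau_*\big(\sqrt{2\log k}+\sqrt{2\log K}\big)&&\text{for all }m\in I_0,\label{eq:sigI}\\
\sqrt n\,\|\bb_j^*\|&\ge\tau_*\big(\sqrt{2\log N_{t_j}}+\sqrt{2\log s}\big)&&\text{for all }j\in S,\label{eq:sigG}
\end{align}
then with probability at least $1-C(k^{-c}+n^{-1})$:
\begin{itemize}
\item[(i)] $\bo$ is unique and $\|\bo-\bb^*\|\le C\sqrt{(K+\log k)/n}$;
\item[(ii)] $\|\bb^q-\bo\|\le C\exp(-cq)\sqrt{D/n}$ for all $q\ge0$;
\item[(iii)] $\sign(\bb^q)=\sign(\bb^*)$ for all $q\ge C\log n$.
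\end{itemize}
\end{theorem}

We have $\log N_t\le\log J+t\log k$ and $\|\bb_j^*\|\ge\sqrt{t_j}\min_{I_0}|\beta^*_m|$. Hence \eqref{eq:sigI} and \eqref{eq:sigG} hold as soon as
\[
\min_{m\in I_0}|\beta_m^*|\ge6\tau_*\sqrt{\log k/n},\qquad \min_{j\in S}\|\bb_j^*\|\ge6\tau_*\sqrt{\log J/n}.
\]
This is the last row of Table~\ref{tb:compare}.

\begin{remark}\label{rm:compare}
Our assumptions are not nested with those of \citet{luo}. We need a Lipschitz $l''$, so the Huber loss must be smoothed. We take $\bv$ to be sub-Gaussian as a vector, and we use symmetry where they use a centered score. On the other hand, they assume restricted strong convexity of the sample loss and describe stationary points near $\bb^*$, while Theorem~\ref{Tm:1} covers the whole algorithm under population conditions. \citet{liu} allow fixed designs. Their sample size has the same order as ours when $s\le J^{1-c}$ and $K\le k^{1-c}$, and can be smaller otherwise.
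\end{remark}

We now identify the exact boundary. Let all groups have size $d$, and let $J,d,s,K$ depend on $n$ in such a way that
\begin{equation}\label{eq:regime}
2s\le K\le sd,\qquad k\to\infty,\qquad D=o(n).
\end{equation}
Let $\epsilon$ have a fixed absolutely continuous density $f$ with $\If=\int f'^2/f<\infty$. For positive sequences $a$ and $b$, let $\mathcal B(a,b)$ consist of the vectors with at most $s$ nonzero groups and at most $K$ nonzero entries, in which every nonzero entry has magnitude at least $a$ and every nonzero group has norm at least $b$. Define
\[
\Gamma_n=\sqrt{n\If}\,\min\left\{\frac{a}{\sqrt{2\log k}+\sqrt{2\log K}},\ \min_{1\le t\le\min(d,K)}\frac{\max(b,a\sqrt t)}{\sqrt{2\log N_t}+\sqrt{2\log s}}\right\}.
\]

\begin{theorem}\label{Tm:2}
Assume \eqref{eq:regime}, $E[\bx\bx^T]=\mathbf I$, and Assumption \ref{as:x}(i) with $w=v=1$ and fixed $k_0$. Suppose that $\bx$ is known to be symmetric, or that $f$ is known to be symmetric. There is a data-driven choice of $(l,\tau)$, not depending on $f$, $a$ or $b$, such that the support $\hat I$ returned by \eqref{eq:iter} satisfies
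\[
\inf_{\bb^*\in\mathcal B(a,b)}P_{\bb^*}(\hat I=I_0)\to1\qquad\text{whenever }\liminf\Gamma_n>1 .
\]
\end{theorem}

The next theorem shows that no method can do better for Gaussian covariates, to which Theorem~\ref{Tm:2} applies for every $f$.

\begin{theorem}\label{Tm:3}
Assume \eqref{eq:regime} and $\bx\sim N(\mathbf 0,\mathbf I)$. If $\limsup\Gamma_n<1$, then
\[
\sup_{\hat I}\ \inf_{\bb^*\in\mathcal B(a,b)}P_{\bb^*}(\hat I=I_0)\to0 .
\]
The supremum is over all selectors, including those that know $f,s,K,a,b$.
\end{theorem}

The minimum over $t$ couples the two levels. A smaller $a$ lets a group spread its norm over more variables, and there are then more patterns for the noise to imitate.

\begin{example}
Let $J=d^{\alpha+o(1)}$ with $\alpha>0$, and let $K\to\infty$ with $K=d^{o(1)}$. Write $n\If a^2=2A\log d$ and $n\If b^2=2B\log d$. Selection is impossible if $A<1$, whatever $B$ is. It is possible for every $B$ if $A>1+\alpha$. For $1<A<1+\alpha$ with $\alpha/(A-1)$ not an integer, the transition occurs at
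\[
B=\alpha+\Big\lfloor\frac{\alpha}{A-1}\Big\rfloor .
\]
Indeed, the $t$th term of $\Gamma_n$ requires $\max(B,At)>\alpha+t$. The boundary is thus a staircase with infinitely many steps, and the required $B$ diverges as $A\downarrow1$.
\end{example}

\begin{remark}
The same constants can be reached with heavy-tailed covariates. Let $\bx=R\mathbf s$, where $\mathbf s$ is uniform on the sphere of radius $\sqrt p$, and $R>0$ is independent of $\mathbf s$ with a fixed law and $ER^2=1$. Take $w=v=\min(1,M/R)$. Then Assumption~\ref{as:x} holds. The two matrices in Assumption~\ref{as:H} are multiples of $\mathbf I$, with factors that tend to $E\psi'(\epsilon)$ and $E\psi(\epsilon)^2$ as $M\to\infty$. With $\psi$ as in \eqref{eq:score} below, Theorem~\ref{Tm:1} therefore gives consistent selection whenever $\liminf\Gamma_n>1$.
\end{remark}

\section{Implementation}\label{sec:impl}

Program \eqref{eq:init} is a second-order cone program. In the GS Stage it suffices to test the $t$ largest entries of each group for each $t$. One step of \eqref{eq:iter} therefore costs $O(np+p\log d)$ operations. The iteration does not use $K$, the $t_j$ or the signal strengths. When the groups are large, $s$ can be estimated as well.
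\begin{itemize}
\item[]\emph{Step 1:} Run \eqref{eq:iter} for at least $C\log n$ steps with $s$ replaced by $1$. Let $\hat s$ be the number of nonzero groups in the output.
\item[]\emph{Step 2:} Run it again with $s$ replaced by the least power of two that is at least $2\hat s$, capped at $J$.
\end{itemize}

\begin{proposition}\label{pr:s}
Suppose that $S\neq\emptyset$ and that the conditions of Theorem~\ref{Tm:1} hold, with $(8s,8k)$ in place of $(s,k)$ in \eqref{eq:sigI} and \eqref{eq:sigG}. Then its conclusions hold for Step 2 with probability at least $1-C(d^{-c}+n^{-1})$.
\end{proposition}

The loss in Theorem~\ref{Tm:2} is chosen by estimated efficiency, in the tradition of adaptive estimation \citep{bickel}. Let $\Psi$ be a countable subset of $C_c^\infty(\RR)$ that is dense for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. If we rely on the symmetry of $f$, we replace its members by their odd parts. List all triples $(\psi,\sigma,\delta)$ with $\psi\in\Psi$ and rational $\sigma>0$, $\delta\in(0,1)$, and set $\eta=\delta$. Let $\hat E$ denote the average over the residuals $y_i-\bx_i^T\tilde\bb$. A triple is \emph{accepted} if
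\[
|\hat E\psi'-1|\le\delta/2\quad\text{and}\quad \hat E\psi^2\le(1-\delta)\sigma^2 .
\]
Among the first $N$ triples, we use an accepted one with the least $\tau_*$ and run $n$ iterations. If none is accepted we return $\emptyset$. Theorem~\ref{Tm:2} holds when $N\to\infty$ slowly enough. If $f$ is known, one suitable triple suffices.

\section{Discussion}

For uncorrelated Gaussian covariates in the regime \eqref{eq:regime}, bi-level selection has a sharp transition at $\Gamma_n=1$, and the error law enters only through its Fisher information. An iterated two-stage M-estimator reaches this boundary. For correlated covariates the same estimator works at the same orders of signal strength, but we do not claim that the factor $(1-\delta)^{-3}$ is optimal. The growth rate of $N$ in Section~\ref{sec:impl} comes from a diagonal argument and is not explicit. We have not studied adversarial contamination or numerical performance.

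\appendix
\section{Appendix: Proofs}

Constants $C,c>0$ may change from line to line and depend only on the quantities listed in Theorem~\ref{Tm:1}. We may assume that $k$ exceeds a large constant, since otherwise that theorem is vacuous. If $T$ meets exactly $g$ groups, its \emph{complexity} is
\[
\mC(T)=\{g\log J+|T|\log(3d)\}/n .
\]
Complexity is monotone and subadditive. As $\log(3d)\le2\log k$, the set $I_0$ and all singletons have complexity at most $2D/n$. The $\xi_i$ below are independent uniform signs.

The proof of Theorem~\ref{Tm:1} rests on four lemmas. The first concerns the initial value.

\begin{lemma}\label{lm:init}
If $n\ge CD$, then with probability at least $1-2/k$, both $\|\tilde\bb-\bb^*\|$ and $n^{-1}\sum_i|\bv_i^T(\tilde\bb-\bb^*)|$ are at most $C\sqrt{D/n}$.
\end{lemma}

\begin{proof}
Let $F_n(\bD)=n^{-1}\sum_i\{l_0(e_i-\bv_i^T\bD)-l_0(e_i)\}$ and $F=EF_n$. With $t=\bv^T\bD$, Assumption~\ref{as:x}(ii) and (iii) give
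\[
F(\bD)=\tfrac12E[l_0(e+t)+l_0(e-t)-2l_0(e)]\ge\tfrac14E\big[t^2\{1+(k_2+|t|)^2\}^{-3/2}\big].
\]
For a unit vector $\bnu$, Assumption~\ref{as:H} gives $1-\delta\le k_0k_1\{E(\bv^T\bnu)^2\}^{1/2}$. By sub-Gaussianity, $E[(\bv^T\bnu)^2;|\bv^T\bnu|\le C]\ge c$. Hence $F(\bD)\ge c_0\|\bD\|^2$ for $\|\bD\|\le1$, with a constant $c_0>0$. Put $r_0=6\tilde\lambda\sqrt D/c_0\le1$ and
\[
\mathcal K=\{\bD:\|\bD\|\le r_0,\ \mR(\bD)\le6\sqrt D\,r_0\}.
\]

Let $\mathbf g=n^{-1/2}\sum_i\xi_i\bv_i$. Let $\Xi$ be the maximum of $\|\mathbf g_T\|/\sqrt{n\mC(T)}$ over nonempty sets $T$ inside a single group. Soft thresholding $\mathbf g_j$ at level $\Xi\sqrt{\log(3d)}$ leaves a vector, with support $T$ say, of squared norm at most $\|\mathbf g_T\|^2-|T|\Xi^2\log(3d)\le\Xi^2\log J$. Thus $|\mathbf g^T\bD|\le\Xi\,\mR(\bD)$ for all $\bD$. A union bound over $1/2$-nets gives, with absolute constants and for $x\ge C$,
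\[
P(\Xi>k_0x)\le\sum_{t\ge1}J(5d)^t\exp\{-cx^2(\log J+t\log(3d))\}\le(3dJ)^{-c'x^2}.
\]
So $\|\Xi\|_{L_q}\le Ck_0$ for $q=\log(3dJ)$.

Since $l_0$ is $1$-Lipschitz, symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{lt} yield
\[
\Big\|\sup_{\mathcal K}|F_n-F|\Big\|_{L_q}\le\frac4{\sqrt n}\Big\|\sup_{\mathcal K}|\mathbf g^T\bD|\Big\|_{L_q}\le Ck_0r_0\sqrt{D/n}.
\]
By Markov's inequality and the choice of $C_0$, we have $\sup_{\mathcal K}|F_n-F|\le\tilde\lambda\sqrt D\,r_0$ except with probability $\exp(-q)\le1/k$. The same bound holds for the centered process $n^{-1}\sum_i|\bv_i^T\bD|-E|\bv^T\bD|$.

The triangle and Cauchy--Schwarz inequalities give $\mR(\bb^*+\bD)-\mR(\bb^*)\ge\mR(\bD)-4\sqrt D\|\bD\|$. On either part of the boundary of $\mathcal K$, the objective in \eqref{eq:init} at $\bb^*+\bD$ therefore exceeds its value at $\bb^*$ by at least $\tilde\lambda\sqrt D\,r_0$. By convexity $\tilde\bb-\bb^*\in\mathcal K$, and both claims follow.
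\end{proof}

Let $\mathbf U$ and $\mathbf V$ be the matrices with rows $\bu_i^T$ and $\bv_i^T$.

\begin{lemma}\label{lm:rip}
For each $\omega>0$ there are $c_1,r,c,C>0$ such that, with probability at least $1-C\exp(-cn)$, every $T$ with $\mC(T)\le2c_1$ satisfies:
\begin{itemize}
\item[(i)] $\|\mathbf U_T\|,\|\mathbf V_T\|\le2k_0\sqrt n$ and $\|\operatorname{diag}(\psi(e_i))\mathbf U_T\|\le(\sigma+\omega)\sqrt n$;
\item[(ii)] $\|(\mathbf I-\nabla^2\mL_n(\bb^*+\bD))_{TT}\|\le\delta+\omega$ whenever $\supp\bD\subseteq T$ and $\|\bD\|\le r$.
\end{itemize}
\end{lemma}

\begin{proof}
At most $J^g\binom{gd}{t}\le J^g(3d)^t$ sets of size $t$ meet exactly $g\le t$ groups. So there are at most $(1+2c_1n)^2\exp(2c_1n)\le\exp(6c_1n)$ admissible sets $T$. For fixed $M\ge4$, the unit sphere on each of them has a $1/M$-net of size at most $(3M)^{2c_1n}$. By Bernstein's inequality, an average of i.i.d.\ sub-exponential variables is within a fixed distance of its mean except with probability $2\exp(-cn)$. For small $c_1$ we may take a union bound over all $T$ and all pairs of net points. This proves (i), and also (ii) at $\bD=\mathbf 0$ with $\omega/2$ in place of $\omega$.

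The same union bound gives $G(\bnu):=\{n^{-1}\sum_i(|\bu_i^T\bnu|-M)_+^2\}^{1/2}\le C/M$ on the nets, with $C$ depending only on $k_0$. By (i), $G$ is $2k_0$-Lipschitz on vectors supported in $T$, so this bound extends to the spheres. Now $|\psi'(e-t)-\psi'(e)|\le2k_1\min(1,|t|)$, and
\[
|\bu_i^T\bnu|\min(1,|\bv_i^T\bD|)\le M|\bv_i^T\bD|+(|\bu_i^T\bnu|-M)_+ .
\]
Since $\nabla^2\mL_n(\bb^*+\bD)=n^{-1}\sum_i\psi'(e_i-\bv_i^T\bD)\bu_i\bv_i^T$, the Cauchy--Schwarz inequality shows that its $TT$ block differs from the one at $\bD=\mathbf 0$ by at most $C(Mr+1/M)$. Take $M$ large, then $r=M^{-2}$, and then $c_1$ small.
\end{proof}

For $\rho\in(0,1)$, we say that $\bz^\circ$ has \emph{margin} $\rho$ if
\begin{itemize}
\item[(M1)] $\sign(\beta_m^*)z_m^\circ\ge\theta/\rho$ for $m\in I_0$;
\item[(M2)] $\|\bz^\circ_{I_0\cap I_j}\|\ge\lambda_{t_j}/\rho$ for $j\in S$;
\item[(M3)] $|z_m^\circ|\le\rho\theta$ for $m\in I_S\setminus I_0$;
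\item[(M4)] $\|\bz_T^\circ\|\le\rho\lambda_{|T|}$ for $j\notin S$ and nonempty $T\subseteq I_j$.
\end{itemize}
Although $\Theta$ is discontinuous, it is stable at such a vector.

\begin{lemma}\label{lm:thr}
Let $\bz^\circ$ have margin $\rho$. For every $\bz$ there is a set $W\supseteq I_0\cup\supp\Theta(\bz)$ such that, with $H=\|(\bz-\bz^\circ)_W\|/(1-\rho)$,
\[
\|\Theta(\bz)-\bz^\circ_{I_0}\|\le H,\qquad \mC(W)\le\mC(I_0)+2H^2/\tau^2 .
\]
\end{lemma}

\begin{proof}
We construct $W_j=W\cap I_j$ and bound the error in group $j$ by $H_j=\|(\bz-\bz^\circ)_{W_j}\|/(1-\rho)$. Let $A=I_0\cap I_j$ and $T=\{m\in I_j:|z_m|>\theta\}$. There are four cases.

\emph{Group $j\notin S$ is not retained.} Take $W_j=\emptyset$. There is no error.

\emph{Group $j\notin S$ is retained.} Then $\|\bz_U\|>\lambda_{|U|}$ for a set $U$ of entries of largest magnitude, and one of $U,T$ contains the other. Take $W_j=U\cup T$. Since $N_{t+1}\le kN_t$, we have $\lambda_{t+1}^2-\lambda_t^2\le\theta^2$, and so $\|\bz_{W_j}\|>\lambda_{|W_j|}$. By (M4), $\|\bz^\circ_{W_j}\|\le\rho\|\bz_{W_j}\|$, which gives $\|\bz_{W_j}\|\le H_j$. This bounds the error, and also $\mC(W_j)\le2\lambda_{|W_j|}^2/\tau^2\le2H_j^2/\tau^2$.

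\emph{Group $j\in S$ is not retained.} Take $W_j=A$. By (M2), $\|\bz_A\|\le\lambda_{t_j}\le\rho\|\bz_A^\circ\|$. So the error $\|\bz_A^\circ\|$ is at most $H_j$.

\emph{Group $j\in S$ is retained.} Take $W_j=A\cup T$. On $A\setminus T$ we have $|z_m|\le\rho|z_m^\circ|$ by (M1). On $T\setminus A$ we have $|z_m^\circ|\le\rho|z_m|$ by (M3). So the error at each $m\in W_j$ is at most $|z_m-z_m^\circ|/(1-\rho)$. Each $m\in T\setminus A$ adds at least $\theta^2$ to $H_j^2$ and at most $\theta^2/\tau^2$ to the complexity.

Summing over the groups completes the proof.
\end{proof}

The next lemma is the key to the exact constants. It shows that a gradient step from the oracle estimator is sub-Gaussian, with no remainder term. Put
\[
\gamma=(1+\eta)^{1/4},\qquad \bar\sigma=\frac{\gamma\sigma}{1-\delta}.
\]

\begin{lemma}\label{lm:noise}
There is $c_1>0$ such that the following holds for $n\ge CD$. The sample can be realized together with a $\sigma$-field $\mathcal A$, an event $\mathcal E\in\mathcal A$ of probability at least $1-C/n$, and a random vector $\bze\in\RR^p$, so that on $\mathcal E$:
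\begin{itemize}
\item[(i)] $E[\exp(\bnu^T\bze)\mid\mathcal A]\le\exp\{\bar\sigma^2\|\bnu\|^2/(2n)\}$ whenever $\mC(\supp\bnu)\le c_1$;
\item[(ii)] with conditional probability at least $1-2/n$, the vector $\bb^\circ=\bb^*+\bze_{I_0}$ satisfies $\bb^\circ-\nabla\mL_n(\bb^\circ)=\bb^*+\bze$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: Random signs.} In this proof, $(\bu_i,\bv_i,e_i)_{i\le n}$ denotes an auxiliary sample that generates $\mathcal A$ and is independent of $\bxi$. We realize the actual sample as $(\xi_i\bu_i,\xi_i\bv_i,e_i)$ in case (a) of Assumption~\ref{as:x}, and as $(\bu_i,\bv_i,\xi_ie_i)$ in case (b). In both cases
\begin{equation}\label{eq:signs}
-\nabla\mL_n(\bb^*+\bD)=\frac1n\sum_i\xi_i\bu_i\,\psi(e_i-\xi_i\bv_i^T\bD).
\end{equation}
Fix a small $\omega\in(0,1)$. Let $\mathcal E$ be the event that the auxiliary sample satisfies Lemma~\ref{lm:rip} and
\[
\kappa^2:=\max_i\max\{\|(\bu_i)_{I_0}\|^2,\|(\bv_i)_{I_0}\|^2\}\le C(K+\log n).
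\]
A net argument gives $P(\mathcal E)\ge1-C/n$. The quantity $\kappa^2\log n/n$ is as small as we wish when $n/D$ is large. This is clear if $K\le\sqrt n$, and otherwise $K\log n\le2K\log k\le2D$. In Steps 2 and 3, $C$ does not depend on $\omega$.

\emph{Step 2: A fixed point for every sign pattern.} Take a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Set
\[
R_i(t)=\{\psi(e_i-t)-\psi(e_i)+\psi'(e_i)t\}\,\chi(t/\omega).
\]
Then $|R_i|\le C\omega^2$, $|R_i'|\le C\omega$, and $R_i'$ is $C$-Lipschitz. For $\bD$ supported in $I_0$, define
\[
Z(\bD,\bxi)=\bD+\frac1n\sum_i\bu_i\big\{\xi_i\psi(e_i)-\psi'(e_i)\bv_i^T\bD+\xi_iR_i(\xi_i\bv_i^T\bD)\big\}.
\]
By \eqref{eq:signs}, this equals $\bD-\nabla\mL_n(\bb^*+\bD)$ if $\max_i|\bv_i^T\bD|\le\omega$.

Fix $T\supseteq I_0$ with $\mC(T)\le2c_1$. On $\mathcal E$, the Jacobian of $\bD\mapsto Z(\bD,\bxi)_T$ has norm at most $\delta_1:=\delta+C\omega$ for all $\bD$ and $\bxi$. We take $\omega$ so small that $\delta_1\le(1+\delta)/2$. The equation $\bD=Z(\bD,\bxi)_{I_0}$ then has a unique solution $\bD(\bxi)$. Put $\bze(\bxi)=Z(\bD(\bxi),\bxi)$, so that $\bze_{I_0}=\bD(\bxi)$. Since $Z(-\bD,-\bxi)=-Z(\bD,\bxi)$, the map $\bze$ is odd, and $E[\bze\mid\mathcal A]=\mathbf 0$.

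\emph{Step 3: The effect of one sign.} Fix $\bxi$, and let $\bxi^{(i)}$ be $\bxi$ with its $i$th sign reversed. Let $\mathbf A$ be the matrix with columns $(\bze(\bxi^{(i)})-\bze(\bxi))_T$. Let $\mathbf A_0$ be the matrix with columns $\ba_i=\bD(\bxi^{(i)})-\bD(\bxi)$, so that $\|\mathbf A_0\|\le\|\mathbf A\|$. By the definition of $Z$,
\[
Z(\bD(\bxi^{(i)}),\bxi^{(i)})-Z(\bD(\bxi^{(i)}),\bxi)=\frac2n\pi_i\bu_i,\qquad|\pi_i|\le|\psi(e_i)|+C\omega^2 .
\]
The contraction property then gives $\|\ba_i\|\le C\kappa/n$. Expanding $Z(\cdot,\bxi)_T$ at $\bD(\bxi)$, where its Jacobian is $\mathbf M$, we obtain
\begin{equation}\label{eq:A}
\mathbf A=\frac2n\mathbf U_T^T\operatorname{diag}(\pi_i)+\mathbf M\mathbf A_0+\frac1n\mathbf U_T^T\mathbf B,\qquad|B_{mi}|\le C(\bv_m^T\ba_i)^2 .
\end{equation}
The absolute column sums of the $n\times n$ matrix $\mathbf B$ are at most $Cn\max_i\|\ba_i\|^2\le C\kappa^2/n$. Its absolute row sums are at most $C\kappa^2\|\mathbf A_0\|^2$. The squared operator norm of a matrix is at most the product of its largest absolute row and column sums, so $\|\mathbf B\|\le C\kappa^2\|\mathbf A\|/\sqrt n$. Now \eqref{eq:A} gives
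\[
\|\mathbf A\|\le\frac{2(\sigma+C\omega)}{\sqrt n}+\Big(\delta+C\omega+\frac{C\kappa^2}{n}\Big)\|\mathbf A\|.
\]
For small $\omega$ and large $n/D$, we conclude that $\|\mathbf A\|\le2\bar\sigma/\sqrt n$ at every $\bxi$.

\emph{Step 4: Concentration.} Take $T=I_0\cup\supp\bnu$ and $F=\bnu^T\bze$. By Step 3, $\sum_i\{F(\bxi^{(i)})-F(\bxi)\}^2\le4V$ everywhere, where $V=\bar\sigma^2\|\bnu\|^2/n$. The logarithmic Sobolev inequality on the cube \citep[Theorem 5.1]{blm} states that $\Ent(G^2)\le\frac12E\sum_i\{G(\bxi^{(i)})-G(\bxi)\}^2$. Apply it to $G=\exp(tF/2)$ and use
\[
\{\exp(x/2)-\exp(y/2)\}^2\le(x-y)^2\{\exp(x)+\exp(y)\}/8 .
\]
This gives $\Ent(\exp(tF))\le(t^2V/2)E\exp(tF)$, that is, $\frac{d}{dt}\{t^{-1}\log E\exp(tF)\}\le V/2$. Integrating over $(0,1]$ and using $EF=0$ (Herbst's argument) proves (i).

Finally, apply (i) to multiples of the $\mathcal A$-measurable vectors $(\bv_i)_{I_0}$:
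\[
P\big(\max_i|\bv_i^T\bD(\bxi)|>\omega\mid\mathcal A\big)\le2n\exp\{-n\omega^2/(2\bar\sigma^2\kappa^2)\}\le2/n .
\]
Together with Step 2, this proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Tm:1}]
Let $\rho=(1-\delta)/\gamma$. Then
\[
\delta<1-\rho,\qquad \rho\tau=\gamma^2\bar\sigma,\qquad \tau_*=\gamma^3\tau/\rho\ge\bar\sigma .
\]
Apply Lemma~\ref{lm:rip} with $\omega$ such that $\varphi:=(\delta+\omega)/(1-\rho)<1$. Let $c_1$ be the smaller of the constants from Lemmas~\ref{lm:rip} and~\ref{lm:noise}.

\emph{Step 1: The vector $\bz^\circ=\bb^*+\bze$ has margin $\rho$.} We work on $\mathcal E$, conditionally on $\mathcal A$. By \eqref{eq:sigI}, each $m\in I_0$ satisfies
\[
|\beta_m^*|-\theta/\rho\ge\sqrt{2/n}\,\big\{(\tau_*-\tau/\rho)\sqrt{\log k}+\tau_*\sqrt{\log K}\big\}\ge\bar\sigma\sqrt{2(\log K+c\log k)/n}.
\]
By Lemma~\ref{lm:noise}(i), (M1) fails with probability at most $k^{-c}$. If $\Lambda_{t_j}=t_j\log k$, then (M2) for group $j$ follows from (M1). Otherwise $\Lambda_{t_j}=\log N_{t_j}\ge\log k$, and \eqref{eq:sigG} gives in the same way
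\[
\|\bb_j^*\|-\lambda_{t_j}/\rho\ge\bar\sigma\sqrt{2(\log s+c\log k)/n}.
\]
Projecting $\bze$ on the direction of $\bb_j^*$, we see that (M2) fails for some such group with probability at most $k^{-c}$. These inequalities also show that $\bb^*$ itself has margin $\rho$. Condition (M3) fails with probability at most $2k^{1-\gamma^4}$.

For (M4), integrate Lemma~\ref{lm:noise}(i) over $\bnu$ with independent $N(0,n/(\gamma\bar\sigma^2))$ entries on $T$. This gives
\begin{equation}\label{eq:chi}
E\big[\exp\{n\|\bze_T\|^2/(2\gamma\bar\sigma^2)\}\mid\mathcal A\big]\le(1-1/\gamma)^{-|T|/2}\qquad\text{if }\mC(T)\le c_1 .
\end{equation}
Let $\bar t=1+\lfloor\log J/\{(\gamma^2-1)\log k\}\rfloor$. A set of size at most $\bar t$ inside one group has complexity at most $CD/n\le c_1$. By \eqref{eq:chi}, all such sets satisfy $\|\bze_T\|\le\rho\lambda_{|T|}/\gamma$, except with probability at most
\[
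\sum_t N_t(1-1/\gamma)^{-t/2}\exp(-\gamma\Lambda_t)\le\sum_{t\ge1}(Ck^{1-\gamma})^t\le Ck^{-c}.
\]
For a larger set $T$ inside one group, average this bound over its subsets of size $\bar t$. Since $\Lambda_{\bar t}\le\log J+\bar t\log k\le\gamma^2\bar t\log k$, we get $\|\bze_T\|^2\le\rho^2|T|\theta^2\le\rho^2\lambda_{|T|}^2$. Hence (M4) holds. Also by \eqref{eq:chi}, $\|\bze_{I_0}\|\le C\sqrt{(K+\log k)/n}$ except with probability $1/k$.

From now on we assume these events, together with those of Lemmas~\ref{lm:init}, \ref{lm:rip} and \ref{lm:noise}(ii).

\emph{Step 2: The oracle estimator.} By Lemma~\ref{lm:noise}(ii), $\nabla\mL_n(\bb^\circ)_{I_0}=\mathbf 0$. Moreover $\|\bb^\circ-\bb^*\|<r$ for large $n/D$. By Lemma~\ref{lm:rip}(ii), $\mL_n$ is strongly convex on the set that defines $\bo$. Thus $\bo=\bb^\circ=\bz^\circ_{I_0}$, which proves (i).

\emph{Step 3: The iteration.} Apply Lemma~\ref{lm:thr} to $\tilde\bb$ with reference vector $\bb^*$. By Lemma~\ref{lm:init} and (i), the following holds at $q=0$, with $H_0=C\sqrt{D/n}$:
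\begin{equation}\label{eq:ind}
\mC(I_0\cup\supp\bb^q)\le c_1,\qquad\|\bb^q-\bo\|\le\varphi^qH_0 .
\end{equation}
Assume \eqref{eq:ind} for some $q$, and let $\bz=\bb^q-\nabla\mL_n(\bb^q)$. Since $\bz^\circ=\bo-\nabla\mL_n(\bo)$, integrating Lemma~\ref{lm:rip}(ii) along the segment from $\bo$ to $\bb^q$ gives
\begin{equation}\label{eq:contr}
\|(\bz-\bz^\circ)_T\|\le(\delta+\omega)\|\bb^q-\bo\|\qquad\text{if }\mC(T)\le c_1 .
\end{equation}
Take $W$ and $H$ from Lemma~\ref{lm:thr}. We first show that $\mC(W)\le c_1$. List $W$ group by group, and cut the list greedily into maximal blocks of complexity at most $c_1$. Singletons have complexity at most $c_1/4$. So every block but the last has complexity at least $3c_1/4$, and each cut raises the total complexity by at most $c_1/4$. There are therefore at most $1+2\mC(W)/c_1$ blocks. Applying \eqref{eq:contr} to each of them gives
\[
\mC(W)\le\frac{2D}n+\frac{2H_0^2}{\tau^2}\Big(1+\frac{2\mC(W)}{c_1}\Big).
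\]
For large $n/D$ this forces $\mC(W)\le c_1$. Now \eqref{eq:contr} applies to $W$ itself, and $\|\bb^{q+1}-\bo\|\le H\le\varphi\|\bb^q-\bo\|$. This completes the induction and proves (ii).

For $q\ge C\log n$ we have $\|\bb^q-\bo\|<\theta$. The nonzero entries of both vectors exceed $\theta$ in magnitude, so their sign patterns agree. By (M1) this is the sign pattern of $\bb^*$, which proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Tm:2}]
Here Assumption~\ref{as:H} reads $|E\psi'(\epsilon)-1|\le\delta$ and $E\psi(\epsilon)^2\le\sigma^2$. Call a triple \emph{valid} if it satisfies these inequalities. Let $\mathcal G_N$ be the event that, for each of the first $N$ triples:
\begin{itemize}
\item $\hat E\psi'$ and $\hat E\psi^2$ are within $\min(\delta/4,\delta\sigma^2)$ of $E\psi'(\epsilon)$ and $E\psi(\epsilon)^2$;
\item if the triple is valid and \eqref{eq:sigI}--\eqref{eq:sigG} hold for it, then its run returns $I_0$.
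\end{itemize}
Lemma~\ref{lm:init} used Assumption~\ref{as:H} only to bound $E(\bv^T\bnu)^2$ from below, and here this equals one. The functions $\psi'$ and $\psi^2$ are bounded and Lipschitz. So Lemma~\ref{lm:init}, Hoeffding's inequality and Theorem~\ref{Tm:1} give $P(\mathcal G_N)\to1$ for each fixed $N$. The convergence is uniform over $\bb^*$, over the admissible designs, and over the admissible error laws with $P(|\epsilon|\le N)\ge1/2$. By a diagonal argument it persists along a sequence $N\to\infty$ that depends only on $k_0$ and the sequences $J,d,s,K$. Any fixed $f$ is eventually covered. On $\mathcal G_N$, every accepted triple is valid.

Let $\psi_f=f'/f$. For $\psi\in C_c^\infty$, integration by parts gives $E\psi'(\epsilon)=-E[\psi(\epsilon)\psi_f(\epsilon)]$. Approximating $-\psi_f/\If$ in $L_2(f)$, we find $\psi\in\Psi$ with
\begin{equation}\label{eq:score}
\big(E\psi'(\epsilon),\,E\psi(\epsilon)^2\big)\quad\text{arbitrarily close to}\quad(1,\,1/\If).
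\end{equation}
Odd functions suffice when $f$ is symmetric. Fix $1<\Gamma_0<\liminf\Gamma_n$. By \eqref{eq:score}, some triple has $|E\psi'(\epsilon)-1|\le\delta/4$, $E\psi(\epsilon)^2\le(1-2\delta)\sigma^2$ and $\tau_*\le\Gamma_0/\sqrt{\If}$. For large $n$ it is among the first $N$, and on $\mathcal G_N$ it is accepted. The selected triple is then valid and has $\tau_*\le\Gamma_0/\sqrt{\If}$. Every $\bb^*\in\mathcal B(a,b)$ satisfies $\|\bb_j^*\|\ge\max(b,a\sqrt{t_j})$ for $j\in S$. So \eqref{eq:sigI} and \eqref{eq:sigG} hold, and $\hat I=I_0$ on $\mathcal G_N$.
\end{proof}

Theorem~\ref{Tm:3} needs a deviation bound for a likelihood ratio. Let $g_1,\dots,g_n$ be i.i.d.\ standard normal and independent of the errors, and let $f_h$ be the density of $\epsilon_i+hg_i$. Put
\[
\ell_i=\log\frac{f_h(\epsilon_i+hg_i)}{f(\epsilon_i)},\qquad L=\sum_{i=1}^n\ell_i,\qquad\mu^2=nh^2\If .
\]

\begin{lemma}\label{lm:lr}
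Suppose $h\to0$ and $\mu\to\infty$, and fix $\alpha,\omega>0$. Then $L/\mu^2\to-1/2$ in probability. Moreover, with probability tending to one,
\[
P\big(L\ge(\alpha-\tfrac12-\omega)\mu^2\mid\epsilon_1,\dots,\epsilon_n\big)\ge\exp\{-(\tfrac12\alpha^2+\omega)\mu^2\}.
\]
\end{lemma}

\begin{proof}
We drop the index $i$. Since $\If<\infty$, the function $F=\sqrt f$ has a weak derivative with $\int F'^2=\If/4$, and $F'=0$ almost everywhere on $\{f=0\}$. Continuity of translations in $L_2$ gives
\begin{equation}\label{eq:dqm}
\int E\{F(y+hg)-F(y)-hgF'(y)\}^2dy=o(h^2).
\end{equation}
As $f_h(y)=EF(y+hg)^2$, Minkowski's inequality shows that $\sqrt{f_h}$ is within $o(h)$ of $(F^2+h^2F'^2)^{1/2}$ in $L_2(dy)$. By dominated convergence, the latter is within $o(h)$ of $F$. So \eqref{eq:dqm} also holds with $\sqrt{f_h}(y+hg)$ in place of $F(y+hg)$. Let $X=\exp(\ell/2)-1$. Splitting the integral over $\{f>0\}$ and $\{f=0\}$, we obtain
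\[
2X/h\to g\psi_f(\epsilon)\ \text{ in }L_2,\qquad E(1+X)^2=1-o(h^2).
\]
In particular, $E[2X]=-h^2\If/4+o(h^2)$.

Next we bound $-E\ell$ as in \citet{aras}. The Gaussian logarithmic Sobolev inequality $\Ent(G^2)\le2EG'^2$ gives
\[
-E\ell=\int\Ent_g\big(F(y-hg)^2\big)\,dy\le2h^2\int F'^2=h^2\If/2 .
\]
Thus $Y:=2X-\ell\ge0$ satisfies $EY\le h^2\If/4+o(h^2)$. Also $Y/h^2\to g^2\psi_f(\epsilon)^2/4$ in probability, and the limit has mean $\If/4$. By Scheff\'e's lemma the convergence holds in $L_1$.

Let $\phi(\epsilon,g)$ be bounded and odd in $g$. Let $Q$ be the law under which the pairs $(\epsilon_i,g_i)$ are i.i.d.\ with density $1+h\phi$ with respect to their original law. The errors have the same law under $Q$ as under $P$. Under $Q$, the variable $2X$ has mean $h^2(E[\phi g\psi_f]-\If/4)+o(h^2)$ and variance $O(h^2)$. The variables $Y/h^2$ remain uniformly integrable, with means tending to $\If/4$. The variable $\log(1+h\phi)$ has mean $h^2E\phi^2/2+o(h^2)$ and variance $O(h^2)$. Since $nh^2\to\infty$, in $Q$-probability
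\[
\frac{L}{nh^2}\to E[\phi g\psi_f]-\frac{\If}2,\qquad\frac1{nh^2}\log\frac{dQ}{dP}\to\frac{E\phi^2}2 .
\]
Taking $\phi=0$ proves the first claim. For the second, let $\phi$ be $\alpha g\psi_f(\epsilon)$ truncated at a large constant. Then the event
\[
\mathcal G=\big\{L\ge(\alpha-\tfrac12-\omega)\mu^2,\ \ \log(dQ/dP)\le(\alpha^2+\omega)\mu^2/2\big\}
\]
has $Q(\mathcal G)\to1$. With probability tending to one, its conditional $Q$-probability given the errors is therefore at least $1/2$. Its conditional $P$-probability is then at least $\frac12\exp\{-(\alpha^2+\omega)\mu^2/2\}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Tm:3}]
We use a change of measure in the style of information-spectrum converses; see \citet{scarlett} for such arguments in support recovery. It suffices to prove the claim along a further subsequence of any given subsequence.

\emph{Step 1: A general family.} Consider $M_0$ slots, each holding $B$ vectors of norm $h$ with distinct supports. We call these vectors atoms. Atoms from different slots have disjoint supports, which are also disjoint from the support of a fixed vector $\bb^\dagger$. Let $\mathcal F_M$ be the set of sums of $\bb^\dagger$ and $M$ atoms from distinct slots, where $1\le M\le\lceil M_0/2\rceil$. With $N=M_0B$,
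\[
\frac{|\mathcal F_{M-1}|}{|\mathcal F_M|}=\frac{M}{(M_0-M+1)B}\le\frac{2M}N .
\]
Suppose that $h\to0$, $\mu\to\infty$, and
\begin{equation}\label{eq:alpha}
\sqrt{2\log M}/\mu\to\alpha_0,\qquad\sqrt{2\log N}/\mu\to\alpha_1<\infty,\qquad\alpha_0+\alpha_1>1 .
\end{equation}
We claim that the average success probability over $\mathcal F_M$ tends to zero, uniformly over selectors.

Since $\alpha_0\le\alpha_1$, we have $|1-\alpha_0|<\alpha_1$. So we can fix $x$ with $\frac12-\alpha_0<x<\frac12(\alpha_1^2-\alpha_0^2)$. Let $Q_{\bb}$ be the law of the data with coefficient vector $\bb$ and error density $f_h$. For an atom $\ba$ of $\bb\in\mathcal F_M$, let $L_{\ba}$ be the log ratio of the densities of $Q_{\bb-\ba}$ and $P_{\bb}$. The variables $\bx_i^T\ba/h$ are independent standard normal. Hence under $P_{\bb}$, given the errors, the $M$ variables $L_{\ba}$ are independent copies of $L$. Lemma~\ref{lm:lr} gives
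\[
P_{\bb}\big(\max_{\ba}L_{\ba}\ge-x\mu^2\big)\to1,
\]
and this probability does not depend on $\bb$. Indeed, if $\alpha_0=0$ we use the first claim of the lemma. Otherwise we use the second, with $\alpha-\frac12-\omega\ge-x$ and $\frac12\alpha^2+\omega<\frac12\alpha_0^2$. Therefore
\[
P_{\bb}(\hat I=\supp\bb)\le o(1)+\exp(x\mu^2)\sum_{\ba}Q_{\bb-\ba}(\hat I=\supp\bb).
\]
Sum over $\bb\in\mathcal F_M$. For a fixed value of $\bb-\ba\in\mathcal F_{M-1}$, the events on the right are disjoint. The average success probability is thus at most $o(1)+2\exp(x\mu^2)M/N$, which tends to zero.

\emph{Step 2: Two subfamilies of $\mathcal B(a,b)$.} Fix $\Gamma_0$ with $\limsup\Gamma_n<\Gamma_0<1$. Along a subsequence, one of the following two cases holds throughout. In each of them we define $\mu$ and set $h=\mu/\sqrt{n\If}$. Then $h\to0$, because $\mu^2=O(D)$.

\emph{Case 1:} $a\sqrt{n\If}\le\mu:=\Gamma_0(\sqrt{2\log k}+\sqrt{2\log K})$. Let $\bb^\dagger$ equal $\max(a,b)$ at one index in each of the first $s$ groups, and zero elsewhere. The slots are the other $s(d-1)$ indexes of these groups. Each holds one atom, with entry $h\ge a$. Take $M=\lceil(K-s)/2\rceil$. Then $\mathcal F_M\subseteq\mathcal B(a,b)$, $k/2\le N\le k$ and $K/4\le M\le K$. So \eqref{eq:alpha} holds along a subsequence, with $\alpha_0+\alpha_1=1/\Gamma_0$.

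\emph{Case 2:} Case 1 fails, and for some $t\le\min(d,K)$,
\[
\max(b,a\sqrt t)\sqrt{n\If}\le\mu:=\Gamma_0\big(\sqrt{2\log N_t}+\sqrt{2\log s}\big).
\]
Since $a\sqrt{n\If}>\Gamma_0\sqrt{2\log k}$ and $s\le N_t$, we have $t\log k\le4\log N_t$. Hence $\mu\to\infty$ and $\log(2t)=o(\mu^2)$. Let $\bb^\dagger=\mathbf 0$, and let the slots be the $J$ groups. The atoms of a group have $t$ entries equal to $h/\sqrt t\ge a$, so that their norm is $h\ge b$ and $N=N_t$. Take $M=\min(\lceil s/2\rceil,\lfloor K/t\rfloor)$. Then $\mathcal F_M\subseteq\mathcal B(a,b)$ and $s/(2t)\le M\le s$. Again \eqref{eq:alpha} holds along a subsequence, with $\alpha_0+\alpha_1=1/\Gamma_0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:s}]
We may assume that $d$ is large. The first run uses the thresholds with $k$ replaced by $d$; write $\theta'$ for its value of $\theta$. Lemma~\ref{lm:thr} holds for these thresholds. Conditions (M1) and (M2) only become weaker, and the proof of (M4) applies with failure probability $Cd^{-c}$.

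Obtain $\bar\bz$ from $\bz^\circ$ by setting to zero the entries that violate (M3). Then $\bar\bz$ has margin $\rho$ and $\bar\bz_{I_0}=\bo$. By Lemma~\ref{lm:noise}(i), on $\mathcal E$,
\[
E[\|\bar\bz-\bz^\circ\|^2\mid\mathcal A]\le C|S|\,d^{1-\gamma^4}(\log d)/n .
\]
So $\|\bar\bz-\bz^\circ\|^2\le|S|/n\le D/n$ except with probability $Cd^{-c}$. Repeat Step 3 of the proof of Theorem~\ref{Tm:1} with reference vector $\bar\bz$. The right side of \eqref{eq:contr} gains the term $\sqrt{|S|/n}$. All errors stay below $C\sqrt{D/n}$, so the bound $\mC(W)\le c_1$ is preserved, and
\[
\|\bb^{q+1}-\bo\|\le\varphi\|\bb^q-\bo\|+C\sqrt{|S|/n}.
\]
After $C\log n$ steps, $\|\bb^q-\bo\|^2\le C|S|/n$. A group that is nonzero in exactly one of these two vectors contributes at least $\theta'^2$ to the squared distance. Hence $|\hat s-|S||\le C|S|/\log d\le|S|/2$.

The second run therefore uses one of at most four deterministic values in $[|S|,8|S|]$. Apply Theorem~\ref{Tm:1} to each of them, with $K=|I_0|$, and take a union bound.
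\end{proof}

\end{document}
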